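\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=magenta]{hyperref}

\newcommand{\pmon}{p_{mon}}
\newcommand{\qmon}{q_{mon}}
\newcommand{\pser}{p_{ser}}
\newcommand{\qser}{q_{ser}}
\newcommand{\pmap}{p_{map}}
\newcommand{\pdel}{p_{ser}^{(\delta)}}
\newcommand{\REV}{\mathtt{REV}}

\begin{document}
\title{A Counting Proof for Serial Monopoly with Quasi-patient Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Under monopolistic pricing, each leader of a blockchain charges the uniform fee that maximizes the revenue of its own block. Nisan showed that this fee keeps fluctuating when excluded transactions wait forever. Penna and Schneider extended his theorem to \emph{quasi-patient} users, where a fraction $\delta$ of the excluded transactions survives each round. For continuous, strictly decreasing demand and $\delta$ close to $1$, their main theorem bounds the fee needed for eventual inclusion and states that the monopolist price recurs infinitely often. We give a short, self-contained proof with the same constants. Both conclusions come from one count: while prices fall, the leaders cannot include more transactions than have arrived with a bid of at least the final price. The proof also covers Nisan's case $\delta=1$, and it gives the recurrence for every $\delta\in(0,1]$. The only exception is one degenerate tie between revenue-maximizing prices, for which we show that recurrence is false.

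\keywords{Blockchain \and Transaction Fee \and Serial Monopoly.}
\end{abstract}

\section{Introduction}
A blockchain uses fees both to ration block space and to pay those who produce blocks. In Bitcoin, an included transaction pays its bid, so the fees dry up when space is plentiful. In Ethereum's EIP-1559, the protocol posts a base fee, which is burned. The monopolistic mechanism of Lavi et al.~\cite{Lavi} lets the block leader choose the price instead. Everyone who bids at least this price is included and pays it, and the leader earns revenue even from a block that is far from full.

Transactions that are priced out stay in the mempool, where they tempt later leaders to charge less. Nisan~\cite{Nisan} analyzed this feedback for \emph{patient} users, who never leave. He found that, under constant demand, the price repeatedly slides down and jumps back. Penna and Schneider~\cite{PS} proved that the same pattern occurs for \emph{quasi-patient} users, provided the fraction $\delta$ of the backlog that survives a round is large enough. Their proof adapts Nisan's and runs through eleven lemmas. At its core is an estimate of how far the price must move in a single step, which requires control of the shape of the backlog over time.

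\subsection{Our Contributions}
We prove the main theorem of Penna and Schneider~\cite[Theorem~2]{PS} without any single-step estimate. For a continuous, strictly decreasing demand function, Theorem~\ref{thm:main} says informally:
\begin{itemize}
\item \emph{Range of prices.} The price lies between the serial price $\pser$ and the monopolist price $\pmon$. Whenever it does not fall, it equals $\pmon$.
\item \emph{Admission prices.} For $\delta$ above an explicit threshold, an explicit bid is accepted within a bounded number of steps. This bid tends to $\pser$ as $\delta\to1$.
\item \emph{Return to the monopolist price.} The price equals $\pmon$ infinitely often, unless $\pser$ is a second maximizer of the one-shot revenue.
\end{itemize}
The proof rests on the following observation.
\begin{quote}
\emph{Every transaction included during a run of falling prices bids at least the last price $p$ of the run, and such transactions arrive at a rate of only $Q(p)$ per step.}
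\end{quote}
Hence the revenue can stay well above the one-shot optimum only while the price keeps dropping by constant factors. This gives the admission prices. For the same reason, an endless descent can converge only to a price that is optimal in the one-shot problem. This gives the return to $\pmon$.

The count replaces the upper bounds on increments of the total demand, the single-step estimate and its summation (Lemmas~1, 2, 4, 7 and~9 in~\cite{PS}). It also replaces the auxiliary price--quantity pair used there to force a return (Lemmas~10 and~11). The return no longer depends on the admission bound, so it holds for all $\delta\in(0,1]$.

Section~\ref{sec:tight}, which the proof does not use, shows that the exception above is necessary. When $\pser<\pmon$, it also determines the exact value of $\delta$ up to which the price never moves.

\subsection{Related Work}
For the design of transaction fee mechanisms, see Roughgarden~\cite{Roughgarden} and Chung and Shi~\cite{ChungShi}. Users who are willing to wait are studied by Huberman et al.~\cite{Huberman} for Bitcoin and by Babaioff and Nisan~\cite{BN} for EIP-1559.

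\paragraph{Monopolistic pricing mechanisms.}
Revenue-maximizing uniform prices appear in the work of Goldberg et al.~\cite{Goldberg} on digital goods. Lavi et al.~\cite{Lavi} and Yao~\cite{Yao} study their incentive properties as a fee mechanism for a single block, which is the case $\delta=0$.

The closest works are Nisan~\cite{Nisan} and Penna and Schneider~\cite{PS}, and we know of no other proof of their theorems. We reuse two of their ingredients, and prove both again here. The argument for the range of prices is Nisan's~\cite[Lemmas~5 and~7]{Nisan}. Our Lemma~\ref{le:build}, and its use to show that a long spell of high prices forces high revenue and hence a descent, follow~\cite[Lemmas~3, 7(i) and~8]{PS}, which in turn follow Nisan.

Comparing departures with arrivals is the standard stability argument for queues. As we recall it, Nisan's proof of the return to $\pmon$ makes such a comparison at the fixed price $\pser$; see also~\cite[Lemma~10]{PS}. Our contribution is to count at the \emph{last price of the descent}. There the count can be played against the optimality of $\pmon$, and it proves both halves of the theorem.

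\section{Model}\label{sec:model}
We use the model of~\cite{PS}, with block size $s>0$ and patience $\delta\in(0,1]$. (For $\delta=0$ all steps are identical.)
\begin{itemize}
\item \emph{Daily demand}: At each step $t=1,2,\dots$, a mass $Q(p)\ge0$ of new transactions bids $p$ or more, for $p>0$. The function $Q$ is continuous and non-increasing, and it is strictly decreasing where it is positive. The \emph{one-shot revenue} $p\cdot\min(s,Q(p))$ attains a positive maximum.
\item \emph{Total demand}: Starting from $Z_0=0$, the leader of step $t$ sees
\begin{equation}\label{eq:D}
D_t(p)=Q(p)+\delta Z_{t-1}(p)\ .
\end{equation}
\item \emph{Monopolist}: The leader picks a price $p_t$ maximizing $p\cdot\min(s,D_t(p))$, includes $q_t:=D_t(p_t)$ transactions, and earns $\REV_t:=p_tq_t$. Ties are broken consistently, that is, by one fixed order of preference among prices.
\item \emph{Pent-up demand}: What is left over is
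\begin{equation}\label{eq:Z}
Z_t(p)=\begin{cases}D_t(p)-q_t&\text{if }p\le p_t\ ,\\ 0&\text{if }p>p_t\ .\end{cases}
\end{equation}
\end{itemize}

\paragraph{Key quantities.}
We write $a_n:=1+\delta+\dots+\delta^{n-1}$.

\begin{definition}
The \emph{monopolist price} $\pmon:=p_1$ is the chosen maximizer of the one-shot revenue. We put $\qmon:=Q(\pmon)$ and $R:=\pmon\qmon$. The \emph{serial price} is $\pser:=R/s$, and $\qser:=Q(\pser)$.
\end{definition}

\begin{definition}
A price $p$ is an \emph{admission price} if there is a $\Delta$ such that any $\Delta$ consecutive steps contain a step with $p_t\le p$. The \emph{minimum admission price} $\pmap$ is the infimum of the admission prices.
\end{definition}

\begin{definition}
An instance is \emph{degenerate} if $\qser=s$ and $\pser<\pmon$.
\end{definition}

\begin{remark}\label{rem:degenerate}
In a degenerate instance, $\pser$ also maximizes the one-shot revenue, and the tie is resolved against it. This cannot happen if the maximizer is unique, as the notation $\pmon:=\arg\max$ in~\cite{PS} suggests, or if ties go to the lowest price. It also cannot happen if the market-clearing revenue is less than $R$, which the proof in~\cite{PS} assumes in its Lemma~11.
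\end{remark}

\section{Upper Bounds on the Minimum Admission Price}\label{sec:main}
The bounds involve the following constants from~\cite{PS}.

\begin{definition}
For a price $p$, let $\delta_{\min}(p):=1-(\qser-Q(p))/s$. Let
\[
\overline p_{ser}:=\frac{\pser\, s}{\qser}\ ,\qquad
\overline q_{ser}:=Q(\overline p_{ser})\ ,\qquad
\overline\delta_{ser}:=\delta_{\min}(\overline p_{ser})\ .
\]
For $\overline\delta_{ser}<\delta<1$, let $\pdel$ be the solution of $Q(\pdel)=\qser-(1-\delta)s$.
\end{definition}

\begin{example}\label{ex:line}
For $Q(p)=\max(1-p,0)$ and $s=1$ we have $\pmon=\frac12$, $\pser=\frac14$ and $\qser=\frac34$. Hence $\overline p_{ser}=\frac13$, $\overline\delta_{ser}=\frac{11}{12}$ and $\pdel=\frac54-\delta$.
\end{example}

\begin{theorem}\label{thm:main}
For $Q$, $s$ and $\delta\in(0,1]$ as in Section~\ref{sec:model}:
\begin{enumerate}
\item\label{it:range} We have $\pser\le p_t\le\pmon$ for all $t$, and for $t\ge2$ either $p_t<p_{t-1}$ or $p_t=\pmon$. Hence bids of at least $\pmon$ are included on arrival, bids below $\pser$ are never included, and $\pmap\ge\pser$.
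\item\label{it:delta} If $\overline\delta_{ser}<\delta<1$, then $\pser<\pdel<\overline p_{ser}$ and $\pdel$ is an admission price, so $\pmap\le\pdel$. In this case $p_t=\pmon$ for infinitely many $t$.
\item\label{it:price} Every $p^\star>\pser$ has $\delta_{\min}(p^\star)<1$, and is an admission price if $\delta>\delta_{\min}(p^\star)$.
\item\label{it:return} If the instance is not degenerate, then $p_t=\pmon$ for infinitely many $t$. At these steps every bid below $\pmon$ is left out.
\end{enumerate}
\end{theorem}

\begin{proof}[Idea]
The full proof is in Appendix~\ref{app:main}. Suppose that the price falls from step $u$ to step $t$, and that each of the steps $u+1,\dots,t$ earns at least $\rho$. These steps include at least $(t-u)\rho/p_u$ transactions, all bidding at least $p_t$. Only $t\,Q(p_t)$ such transactions have arrived, and $p_tQ(p_t)\le R$. Therefore
\[
\frac{t-u}{t}\,\rho\ \le\ p_u\,Q(p_t)\ \le\ \frac{p_u}{p_t}\,R\ .
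\]
If the price falls forever, the first inequality with $\rho=R$ shows that its limit maximizes the one-shot revenue. If the price stays above $p^\star$ for long, the backlog guarantees some $\rho>R$. Then the price shrinks by a fixed factor each time the elapsed time is multiplied by a suitable constant, so it reaches $p^\star$ after all.
\end{proof}

Items~\ref{it:range}--\ref{it:price} correspond to the three items of~\cite[Theorem~2]{PS}. Item~\ref{it:return} supplies the recurrence asserted in the third of them, as well as the closing claim that $\pmon$ is tight for immediate inclusion. The statement in~\cite{PS} does not mention degenerate instances. If ties are allowed they must be excluded, by Proposition~\ref{prop:degenerate} below (see also Remark~\ref{rem:degenerate}). For $\delta=1$, Items~\ref{it:range}, \ref{it:price} and~\ref{it:return} give Nisan's theorem in the form quoted in~\cite[Theorem~1]{PS}, with the same proviso.

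\begin{remark}
The proof of recurrence in~\cite[Lemma~10]{PS} infers $q_t\le\qser$ from $p_t\ge\pser$. This overlooks the pent-up part of $q_t$. In Example~\ref{ex:line} with $\delta>\frac{11}{12}$, one has $q_3=(4+2\delta+\delta^2)/8>\qser$; see~\cite[Example~1]{PS}. Arrivals bound sales only cumulatively, and that is how we use them.
\end{remark}

\section{Tightness of the Bounds}\label{sec:tight}
We keep the assumptions of Section~\ref{sec:model}. The first result shows that the hypothesis of Item~\ref{it:return} cannot be weakened.

\begin{proposition}\label{prop:degenerate}
In a degenerate instance the prices decrease strictly forever, for every $\delta\in(0,1]$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

\begin{example}
Let $s=1$, and let $Q(p)$ be $2-p$ on $(0,1]$, $1/p$ on $[1,2]$ and $2/p^2$ on $[2,\infty)$. If ties go to the highest price, then $\pmon=2$ and $\pser=\qser=1$. This instance is degenerate.
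\end{example}

Penna and Schneider show that for small $\delta$ the dynamics may \emph{collapse} to the constant price $\pmon$. The admission criterion in our proof (Lemma~\ref{le:admit}) matches their lower-bound method~\cite[Theorem~3]{PS} at the point of collapse.

\begin{proposition}\label{prop:collapse}
Suppose that $\pser<\pmon$, and let
\[
\delta_c:=\inf_{\pser<p<\pmon}\ \frac{R-p\,Q(p)}{R-p\,\qmon}\ \in[0,1)\ .
\]
If $\delta>\delta_c$, then $\pmap<\pmon$. If $\delta\le\delta_c$, then $p_t=\pmon$ for all $t$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

In Example~\ref{ex:line} the ratio equals $1-2p$, so $\delta_c=0$. The price there fluctuates forever for every $\delta>0$.

\section{Conclusion and Future Work}
The admission bounds and the return to the monopolist price both follow from counting the transactions included during a descent. The count uses nothing about expiry except that it creates no transactions. It may therefore help with the variant proposed in~\cite{PS} in which patience depends on the bid. We do not determine the exact value of $\pmap$ for $\delta_c<\delta<1$, and we do not address the question on social welfare raised in~\cite{PS}.

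\appendix
\section{Postponed Proofs}
The proofs below use only the definitions in this paper.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Range of prices (Item~\ref{it:range}).}
By induction, $D_t$ and $Z_t=\max(D_t-q_t,0)$ are continuous and non-increasing, and $D_t\ge Q$. If the demand at a price exceeds $s$, a slightly higher price still fills the block and earns more. Hence $q_t\le s$ and $\qser\le s$, and so
\begin{gather}
\REV_t=\max_p\ p\cdot\min(s,D_t(p))\ \ge\ R\ ,\label{eq:opt}\\
Q(p)\le s\quad\text{and}\quad p\,Q(p)\le R\qquad\text{for all }p\ge\pser\ .\label{eq:static}
\end{gather}
From $p_ts\ge\REV_t\ge R$ we get $p_t\ge\pser$. If $p_t\ge p_{t-1}$, then $q_t=Q(p_t)$, and \eqref{eq:opt} and \eqref{eq:static} give $\REV_t=R$. In that case $p_t$ and $\pmon$ are both optimal at step $1$ and at step $t$, so $p_t=\pmon$ by consistent tie-breaking. Induction gives $p_t\le\pmon$, which completes Item~\ref{it:range}. We have also shown that
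\begin{equation}\label{eq:fall}
\REV_t>R\quad\Longrightarrow\quad p_t<p_{t-1}\ .
\end{equation}

\subsubsection{Two inequalities.}
The first says that unserved demand builds up. The second is the count.

\begin{lemma}\label{le:build}
Let $x\le y$ and $1\le n\le t$. If the $n-1$ prices just before step $t$ are all at least $y$, then $D_t(x)-D_t(y)\ge a_n\,(Q(x)-Q(y))$.
\end{lemma}
\begin{proof}
For $n=1$ this holds because $Z_{t-1}$ is non-increasing. For $n>1$ we have $p_{t-1}\ge y$, so \eqref{eq:D} and \eqref{eq:Z} give
\[
D_t(x)-D_t(y)=Q(x)-Q(y)+\delta\,\bigl(D_{t-1}(x)-D_{t-1}(y)\bigr)\ .
\]
The claim follows by induction, since $a_n=1+\delta a_{n-1}$. \qed
\end{proof}

\begin{lemma}\label{le:count}
Let $0\le T<u<t$ with $p_u\ge p_{u+1}\ge\dots\ge p_t$ and $Z_T(p_t)=0$. If each of the steps $u+1,\dots,t$ earns at least $\rho$, then
\[
(t-u)\,\rho\ \le\ (t-T)\,p_u\,Q(p_t)\ .
\]
\end{lemma}
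\begin{proof}
At every step, $Z_\tau(p_t)\le Z_{\tau-1}(p_t)+Q(p_t)$. For $u<\tau\le t$ we have $p_t\le p_\tau$, so by \eqref{eq:Z} we may subtract $q_\tau$ on the right. Summing over $T<\tau\le t$ gives
\[
q_{u+1}+\dots+q_t\ \le\ (t-T)\,Q(p_t)\ .
\]
Each term on the left satisfies $p_uq_\tau\ge p_\tau q_\tau\ge\rho$. \qed
\end{proof}

\subsubsection{Return to the monopolist price (Item~\ref{it:return}).}
Suppose that $p_t=\pmon$ only finitely often. By Item~\ref{it:range}, the prices eventually decrease strictly to a limit $x\in[\pser,\pmon)$. Apply Lemma~\ref{le:count} with $T=0$, and let first $t\to\infty$ and then $u\to\infty$. This shows:
\begin{equation}\label{eq:limit}
\text{if }\ \REV_t\ge\rho\ \text{ for all large }t,\ \text{ then }\ \rho\le x\,Q(x)\ .
\end{equation}
Taking $\rho=R$ and using \eqref{eq:static}, we get $xQ(x)=R$, so $x$ is a second maximizer of the one-shot revenue. If the maximizer is unique, we are done.

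To cover ties, note that $Q(x)<s$, since otherwise $x=\pser$ and the instance is degenerate. Let $t$ be large, so that $x<p_t<p_{t-1}$, and put $c:=1-x/p_t>0$. If $D_t(x)\le s$, then \eqref{eq:opt}, Lemma~\ref{le:build} with $n=2$, and \eqref{eq:static} give, in this order,
\[
c\,D_t(x)\ \ge\ D_t(x)-D_t(p_t)\ \ge\ (1+\delta)\bigl(Q(x)-Q(p_t)\bigr)\ \ge\ (1+\delta)\,c\,Q(x)\ .
\]
So, whether or not $D_t(x)\le s$, the price $x$ would earn at least $x\cdot\min(s,(1+\delta)Q(x))$ at step $t$. This constant exceeds $xQ(x)$, contradicting \eqref{eq:limit}.

\subsubsection{Admission prices (Items~\ref{it:delta} and~\ref{it:price}).}

\begin{lemma}\label{le:admit}
A price $p^\star$ is an admission price if, for some $p<p^\star$ and $N\ge1$,
\[
\rho:=p\cdot\min\bigl(s,\ Q(p^\star)+a_N(Q(p)-Q(p^\star))\bigr)\ >\ R\ .
\]
\end{lemma}
\begin{proof}
Choose an integer $M\ge2$ with $\theta:=\frac{M}{M-1}\cdot\frac R\rho<1$, and an integer $k\ge1$ with $\theta^k\pmon\le p^\star$. Put $\Delta:=M^kN$. Suppose that $\Delta$ consecutive prices exceed $p^\star$, and let $T+1,\dots,T+\Delta$ be the earliest such window. Then $T=0$ or $p_T\le p^\star$, so $Z_T$ vanishes above $p^\star$.

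For $T+N\le t\le T+\Delta$, Lemma~\ref{le:build} and $D_t(p^\star)\ge Q(p^\star)$ show that the price $p$ would earn at least $\rho$. Hence $\REV_t\ge\rho$, and $p_t<p_{t-1}$ by \eqref{eq:fall}. For $0\le j<k$, apply Lemma~\ref{le:count} with $u=T+M^jN$ and $t=T+M^{j+1}N$. Together with \eqref{eq:static} it gives
\[
(M-1)\,\rho\ \le\ M\,p_u\,Q(p_t)\ \le\ M\,p_u\,R/p_t\ ,
\]
that is, $p_t\le\theta p_u$. Therefore $p_{T+\Delta}\le\theta^k\pmon\le p^\star$, a contradiction. \qed
\end{proof}

It follows that a price $p^\star>\pser$ is an admission price whenever
\begin{equation}\label{eq:criterion}
\qser-\delta\,Q(p^\star)\ >\ (1-\delta)\,s\ .
\end{equation}
Indeed, as $N$ grows, $Q(p^\star)+a_N(\qser-Q(p^\star))$ tends to $(\qser-\delta Q(p^\star))/(1-\delta)$, or to infinity if $\delta=1$. So it exceeds $s$ for some $N$. By continuity it still does when $\qser$ is replaced by $Q(p)$, for some $p\in(\pser,p^\star)$. Lemma~\ref{le:admit} then applies with $\rho=ps>R$.

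For Item~\ref{it:price}, we have $\qser\ge\qmon>0$, so strict monotonicity gives $Q(p^\star)<\qser$ and $\delta_{\min}(p^\star)<1$. The condition $\delta>\delta_{\min}(p^\star)$ reads $\qser-Q(p^\star)>(1-\delta)s$, which implies \eqref{eq:criterion}.

For Item~\ref{it:delta}, the condition $\overline\delta_{ser}<\delta<1$ reads $\overline q_{ser}<\qser-(1-\delta)s<\qser$. Hence $\pdel$ is well defined, lies in $(\pser,\overline p_{ser})$, and has $Q(\pdel)>0$. It satisfies \eqref{eq:criterion} because
\[
\qser-\delta\,Q(\pdel)\ >\ \qser-Q(\pdel)\ =\ (1-\delta)s\ .
\]
Finally, $\overline p_{ser}>\pser$ means that $\qser<s$. So the instance is not degenerate, and Item~\ref{it:return} applies. This proves Theorem~\ref{thm:main}. \qed

\subsection{Remaining Proofs}\label{app:rest}

\begin{proof}[of Proposition~\ref{prop:degenerate}]
We have $p_1>\pser$. Suppose that $p_{t-1}>\pser$. Then $Q(p_{t-1})<\qser=s$, and Lemma~\ref{le:build} with $n=2$ gives
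\[
D_t(\pser)\ \ge\ Q(p_{t-1})+(1+\delta)\bigl(s-Q(p_{t-1})\bigr)\ >\ s\ .
\]
So a price slightly above $\pser$ fills the block, and $p_ts\ge\REV_t>R$. With \eqref{eq:fall} this gives $\pser<p_t<p_{t-1}$, and the induction continues. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:collapse}]
For $p\in[\pser,\pmon)$ we have $Q(p)>\qmon$. With \eqref{eq:static}, this shows that the ratio defining $\delta_c$ lies in $[0,1)$. By continuity, including $p=\pser$ does not change its infimum. Put
\[
G_n(p):=p\,\bigl(\qmon+a_n(Q(p)-\qmon)\bigr)\ .
\]
This increases strictly with $n$. Its limit is $p(Q(p)-\delta\qmon)/(1-\delta)$, or infinity if $\delta=1$. The limit exceeds $R$ exactly when the ratio at $p$ is less than $\delta$.

If $\delta>\delta_c$, then $G_N(p)>R$ for some $N$ and some $p\in(\pser,\pmon)$. Since also $ps>R$, the hypothesis of Lemma~\ref{le:admit} holds for $p^\star=\pmon$. By continuity it holds for some $p^\star<\pmon$.

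If $\delta\le\delta_c$, then $G_t<R$ on $[\pser,\pmon)$ for every $t$. Suppose that all prices before step $t$ equal $\pmon$. Then \eqref{eq:D} and \eqref{eq:Z} give $pD_t(p)=G_t(p)<R$ on this interval. By \eqref{eq:opt} and Item~\ref{it:range}, $p_t=\pmon$ as well. \qed
\end{proof}

\end{document}
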